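\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem*{convention}{Convention}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tw}{\widetilde w}
\newcommand{\ty}{\widetilde y}
\newcommand{\tg}{\widetilde g}

\begin{document}

\title{Short proofs of decay in mean square for delay geometric Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give short, self-contained proofs of Haskovec's two theorems on the equation
$\dd w(t)=-w(t-\tau)\,\dd t+\sigma w(t-\tau)\,\dd B_t$, under weaker hypotheses.
For deterministic continuous initial data, the mean square decays exponentially if $\tau^2+(1+\tau)\sigma^2<2$.
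For constant nonzero initial data, it decays monotonically and exponentially if
$e^{\mu\tau}\le\mu$ and $\mu\sigma^2<2$ for some $\mu\ge1$.
The first proof uses the polarization identity and one integration in time, in place of a Lyapunov functional.
The second uses a one-sided estimate that does not involve $\sigma$.
In both, the noise of the last delay interval is handled by orthogonality.
\end{abstract}

\maketitle

\textbf{2010 MR Subject Classification}: 34K20, 34K25, 34K50, 60H10

\section{Introduction and main result}\label{sec:intro}

The geometric Brownian motion $\dd w=-\lambda w\,\dd t+\sigma w\,\dd B_t$ has second moment
$w(0)^2e^{(\sigma^2-2\lambda)t}$, so its behaviour in mean square can be read off the coefficients.
No such formula is at hand when drift and noise respond to the state with a time lag,
as they do in models of prices \cite{AMR} and of collective motion \cite{EHS}.
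For $\lambda>0$ a change of the time unit makes $\lambda=1$, and the delayed equation becomes
\begin{equation}\label{eq:main}
   \dd w(t)=-w(t-\tau)\,\dd t+\sigma w(t-\tau)\,\dd B_t,\qquad t\ge0,
\end{equation}
where $B$ is a scalar Wiener process and $\tau,\sigma\ge0$.
For $\sigma=0$, all solutions tend to zero if $\tau<\pi/2$, but they oscillate if $\tau>e^{-1}$; see \cite{GL,Smith}.
Decay and monotone decay of $\E[w(t)^2]$ are therefore separate questions.

Haskovec \cite{H} gave a sufficient condition for each, improving on \cite{EHS} for the first.
His theorems are restated below as Corollaries \ref{cor:1} and \ref{cor:2}.
He obtains decay from a Lyapunov functional with two free weights, two optimized Young inequalities and Barbalat's lemma.
Monotonicity comes from a two-sided bound on the logarithmic derivative of the mean square,
followed by another optimized estimate of the increment $w(t)-w(t-\tau)$.

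We know of two other routes to the first theorem.
The shorter is the method of Kolmanovskii and Shaikhet \cite{Sh13}, which gives decay for $\sigma^2+2\tau<2$;
see \cite[Theorem 2.1 and Example 4.1]{Sh18}.
It rewrites \eqref{eq:main} as a neutral equation for $z(t)=w(t)-\int_{t-\tau}^tw(s)\,\dd s$,
builds a Lyapunov functional from $z^2$ and compensating integrals, and then passes back from $z$ to $w$.
The other route is exact. Appleby, Mao and Riedle \cite{AMR} use renewal theory to characterize decay
by the $L^2$-norm of the deterministic fundamental solution, and K\"uchler and Mensch \cite{KM} computed this norm.
For $\tau<\pi/2$ the outcome is that all solutions decay in mean square if and only if
\begin{equation}\label{eq:exact}
   \sigma^2<\frac{2\cos\tau}{1+\sin\tau}.
\end{equation}
Neither result concerns monotonicity, and neither is used here.

Our aim is to simplify the proofs. The polarization identity turns It\^o's formula into
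\[
   \frac{\dd}{\dd t}\E[w(t)^2]=-\E[w(t)^2]+(\sigma^2-1)\,\E[w(t-\tau)^2]+\E\bigl[(w(t)-w(t-\tau))^2\bigr].
\]
The increment in the last term is the sum of two orthogonal pieces, a drift integral and an It\^o integral.
One integration in time then gives exponential decay for $\tau^2+(1+\tau)\sigma^2<2$ and deterministic continuous data
(Theorem \ref{thm:1}). There is no auxiliary process, no functional to construct, no optimization and no appeal to a stability theorem.
For constant nonzero data, the same orthogonality gives monotone decay whenever
$e^{\mu\tau}\le\mu$ and $\mu\sigma^2<2$ for some $\mu\ge 1$ (Theorem \ref{thm:2}).

Several ingredients are borrowed.
The use of the Cauchy--Schwarz inequality and the It\^o isometry on the increment follows \cite{H}.
So does the idea of deriving monotonicity from a backward estimate, proved by a first-time argument.
The orthogonality of the past to a later It\^o integral is a basic martingale property,
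which has been applied to delay systems before, for instance in \cite{SPWZ}.
For $\sigma=0$ our conditions reduce to the bound $\tau<\sqrt2$, familiar from Lyapunov--Krasovskii estimates \cite{Fridman},
and to the classical nonoscillation criterion $\tau\le e^{-1}$ \cite{GL}.

Section \ref{sec:main} states the results and compares them with those of \cite{H}.
Section \ref{sec:asymptotic} treats decay and Section \ref{sec:monotone} treats monotone decay.
The last two sections are independent of each other.

\section{Main results}\label{sec:main}

We prescribe a deterministic continuous initial datum,
\begin{equation}\label{eq:IC}
   w(s)=w_0(s)\qquad\text{for }s\in[-\tau,0],
\end{equation}
and write $(\F_t)_{t\ge0}$ for the filtration of $B$.

\begin{convention}
We put $y(t):=\E[w(t)^2]$. A tilde marks a delayed argument, so that $\tw=w(t-\tau)$ and $\ty=y(t-\tau)$.
Derivatives at $t=0$ are taken from the right.
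\end{convention}

If $\tau=0$, then $y(t)=w_0(0)^2e^{-(2-\sigma^2)t}$, and the proposition and both theorems below are immediate.
We therefore assume $\tau>0$ in their proofs. The following standard facts are the starting point.

\begin{proposition}\label{prop:1}
The problem \eqref{eq:main}, \eqref{eq:IC} has a unique continuous adapted solution.
The function $y$ is continuous on $[-\tau,\infty)$ and continuously differentiable on $[0,\infty)$, where
\begin{equation}\label{eq:ito}
   \dot y=-2\,\E[w\tw]+\sigma^2\ty.
\end{equation}
\end{proposition}

\begin{proof}
On each interval $[k\tau,(k+1)\tau]$ the right-hand side of \eqref{eq:main} is known from the preceding one, which determines $w$.
Induction on $k$ with the Burkholder--Davis--Gundy inequality \cite[Chapter 1]{Mao}
gives $\E[\sup_{t\le T}w(t)^4]<\infty$ for every $T$.
Hence the stochastic term in It\^o's formula
$\dd(w^2)=(-2w\tw+\sigma^2\tw^2)\,\dd t+2\sigma w\tw\,\dd B_t$
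has mean zero, and $y$ and $\E[w\tw]$ are continuous by dominated convergence.
\end{proof}

The first result concerns arbitrary data \eqref{eq:IC}.

\begin{theorem}\label{thm:1}
Suppose that
\begin{equation}\label{cond:1}
   \tau^2+(1+\tau)\sigma^2<2.
\end{equation}
Then there is $\gamma=\gamma(\tau,\sigma)>0$ such that every solution of \eqref{eq:main}, \eqref{eq:IC} satisfies
$\E[w(t)^2]\le Ce^{-\gamma t}$ for $t\ge0$, with $C$ depending on $\tau$, $\sigma$ and $w_0$.
\end{theorem}

\begin{corollary}[{\cite[Theorem 1]{H}}]\label{cor:1}
Let $\sigma^2<2$ and $\tau<1-\sqrt{\sigma^2-\sigma^4/4}$, or, equivalently, $\tau<1$ and $\sigma<\sqrt{2-\tau}-\sqrt\tau$.
Then $\E[w(t)^2]\to0$ as $t\to\infty$ for every solution of \eqref{eq:main}, \eqref{eq:IC}.
\end{corollary}

Condition \eqref{cond:1} also covers the range $\sigma^2+2\tau<2$ of the neutral transformation, but it is not sharp.
It is what the exact criterion \eqref{eq:exact} becomes when $\cos\tau$ and $\sin\tau$ are replaced by $1-\tau^2/2$ and $\tau$.
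The two thresholds for $\sigma^2$ thus differ by $O(\tau^3)$ as $\tau\to0$.

The second result concerns monotonicity. As in \cite{H}, the datum is now constant.

\begin{theorem}\label{thm:2}
Let $w_0$ be a nonzero constant, and suppose that some $\mu\ge1$ satisfies
\begin{equation}\label{cond:2}
   e^{\mu\tau}\le\mu,\qquad \kappa:=\frac2\mu-\sigma^2>0.
\end{equation}
Then $\E[w(t)^2]$ is strictly decreasing on $[0,\infty)$, and
\[
   w_0^2\,e^{-2\mu t}\le\E[w(t)^2]\le w_0^2\,e^{-\kappa t}\qquad\text{for }t\ge0.
\]
\end{theorem}

\begin{corollary}[{\cite[Theorem 2]{H}}]\label{cor:2}
Let $w_0$ be a nonzero constant. Put $G(s):=\bigl((e^{2s}-1)/(2s)\bigr)^{1/2}$, with $G(0):=1$, and suppose that some $\nu>1$ satisfies
\begin{align}
   \sigma&<e^{-\nu\tau}\sqrt{2\nu-2e^{\nu\tau}},\label{cond:H1}\\
   \sigma&<-G(\nu\tau)\sqrt\tau+\sqrt{G(\nu\tau)^2\tau-2G(\nu\tau)\tau+2}.\label{cond:H2}
\end{align}
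Then $\E[w(t)^2]$ decays to zero monotonically and exponentially.
\end{corollary}

In \cite{H} the region \eqref{cond:H1}--\eqref{cond:H2} is determined numerically.
The larger region \eqref{cond:2} has a closed form.
Indeed, the first inequality in \eqref{cond:2} reads $\tau\le(\ln\mu)/\mu$,
and the right-hand side increases on $[1,e]$ to its maximum $e^{-1}$.
So a suitable $\mu$ exists exactly when
\[
   \sigma^2<\frac2e\ \text{ and }\ \tau\le\frac1e,
   \qquad\text{or}\qquad
   \frac2e\le\sigma^2<2\ \text{ and }\ \tau<\frac{\sigma^2}{2}\ln\frac{2}{\sigma^2}.
\]
This is sharp on the two axes $\tau=0$ and $\sigma=0$. We do not claim sharpness elsewhere.

\section{Asymptotic decay: Proof of Theorem \ref{thm:1}}\label{sec:asymptotic}

\begin{lemma}\label{lem:1}
For $t\ge\tau$,
\begin{equation}\label{eq:key}
   \dot y\le-y+(\sigma^2-1)\ty+(\tau+\sigma^2)\int_\tau^{2\tau}y(t-s)\,\dd s.
\end{equation}
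\end{lemma}

\begin{proof}
Since $-2w\tw=(w-\tw)^2-w^2-\tw^2$, equation \eqref{eq:ito} reads
\[
   \dot y=-y+(\sigma^2-1)\ty+\E[(w-\tw)^2].
\]
By \eqref{eq:main}, $w-\tw=-D+\sigma N$, where
\[
   D:=\int_{t-\tau}^tw(s-\tau)\,\dd s,\qquad N:=\int_{t-\tau}^tw(s-\tau)\,\dd B_s.
\]
Here $D$ is $\F_{t-\tau}$-measurable and $\E[N\,|\,\F_{t-\tau}]=0$, so $\E[DN]=0$.
The Cauchy--Schwarz inequality for $D$ and the It\^o isometry for $N$ give
\[
   \E[(w-\tw)^2]=\E[D^2]+\sigma^2\E[N^2]\le(\tau+\sigma^2)\int_{t-\tau}^ty(s-\tau)\,\dd s.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1}]
Condition \eqref{cond:1} says that the total weight of $y$ on the right of \eqref{eq:key} is negative.
By continuity we can fix $\gamma\in(0,1)$ with
\[
   \theta:=-(1-\gamma)+(\sigma^2-1)e^{\gamma\tau}+\tau(\tau+\sigma^2)e^{2\gamma\tau}<0.
\]
By \eqref{eq:key}, the function $g(t):=e^{\gamma t}y(t)\ge0$ satisfies, for $t\ge\tau$,
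\[
   \dot g\le-(1-\gamma)g+(\sigma^2-1)e^{\gamma\tau}\tg+(\tau+\sigma^2)e^{2\gamma\tau}\int_\tau^{2\tau}g(t-s)\,\dd s.
\]
Integrate over $[\tau,T]$ and put $J:=\int_0^{T-\tau}g\,\dd t$. For $s\in[\tau,2\tau]$ we have
\[
   \int_\tau^Tg\,\dd t\ge J-\int_0^\tau g\,\dd t,\qquad
   \int_\tau^T\tg\,\dd t=J,\qquad
   \int_\tau^Tg(t-s)\,\dd t\le J+\int_{-\tau}^0g\,\dd t.
\]
Hence $g(T)\le C+\theta J\le C$ for all $T\ge\tau$, with $C$ independent of $T$.
So $g$ is bounded on $[0,\infty)$, as claimed.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:1}]
Either form of the hypothesis gives $\sigma^2+2\tau<2$: the first because $\sigma^2-\sigma^4/4\ge\sigma^4/4$,
the second by squaring $\sigma+\sqrt\tau<\sqrt{2-\tau}$.
Thus $\tau^2+(1+\tau)\sigma^2<\tau^2+2(1-\tau^2)\le2$, and Theorem \ref{thm:1} applies.
\end{proof}

\section{Monotone exponential decay: Proof of Theorem \ref{thm:2}}\label{sec:monotone}

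In the two lemmas below, $w_0$ is a nonzero constant and $e^{\mu\tau}\le\mu$. No condition on $\sigma$ is needed.

\begin{lemma}\label{lem:2}
The function $g(t):=e^{2\mu t}y(t)$ is strictly increasing on $[-\tau,\infty)$.
\end{lemma}

\begin{proof}
Drop the term $\sigma^2\ty$ from \eqref{eq:ito} and use $2w\tw\le\mu w^2+\tw^2/\mu$.
This gives $\dot y\ge-\mu y-\ty/\mu$, and so
\[
   \dot g\ge\mu g-\mu^{-1}e^{2\mu\tau}\tg\ge\mu(g-\tg)\qquad\text{for }t\ge0.
\]
Clearly $g$ is strictly increasing on $[-\tau,0]$.
If there were a first time $T\ge0$ with $\dot g(T)\le0$, then $g$ would be strictly increasing on $[-\tau,T]$,
and the last display would give $\dot g(T)>0$. Hence $\dot g>0$ on $[0,\infty)$.
\end{proof}

\begin{lemma}\label{lem:3}
For $t\ge0$ we have $\E[w\tw]\ge\ty/\mu$.
\end{lemma}

\begin{proof}
Let $a:=\max\{t-\tau,0\}$. Since the datum is constant, $\tw=w(a)$, and therefore
\[
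   w=\tw-\int_a^tw(s-\tau)\,\dd s+\sigma\int_a^tw(s-\tau)\,\dd B_s.
\]
Multiply by $\tw$ and take expectations. The It\^o integral drops out because $\tw$ is $\F_a$-measurable.
For $s\in[a,t]$, the Cauchy--Schwarz inequality and Lemma \ref{lem:2} give
$\E[\tw\,w(s-\tau)]\le\sqrt{\ty\,y(s-\tau)}\le e^{\mu(t-s)}\ty$. Thus
\[
   \E[w\tw]\ge\Bigl(1-\int_0^\tau e^{\mu s}\,\dd s\Bigr)\ty=\Bigl(1-\frac{e^{\mu\tau}-1}{\mu}\Bigr)\ty\ge\frac{\ty}{\mu}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:2}]
Lemma \ref{lem:2} gives $y(t)\ge w_0^2e^{-2\mu t}$ for $t\ge0$, so $y>0$ on $[-\tau,\infty)$.
By \eqref{eq:ito} and Lemma \ref{lem:3}, $\dot y\le-\kappa\ty<0$ for $t\ge0$.
Hence $y$ is strictly decreasing on $[0,\infty)$.
As $y$ is constant on $[-\tau,0]$, it follows that $\ty\ge y$.
So $\dot y\le-\kappa y$, which gives the upper bound.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:2}]
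Condition \eqref{cond:H1} forces $e^{\nu\tau}<\nu$.
Since $e^\tau\ge1$, there is $\mu\in[1,\nu)$ with $e^{\mu\tau}=\mu$.
Moving $G(\nu\tau)\sqrt\tau$ to the left in \eqref{cond:H2} and squaring gives $\sigma^2+2\tau G(\nu\tau)<2$.
By the Cauchy--Schwarz inequality,
\[
   1-\frac1\mu=\int_0^\tau e^{\mu s}\,\dd s\le\Bigl(\tau\int_0^\tau e^{2\nu s}\,\dd s\Bigr)^{1/2}=\tau G(\nu\tau)<1-\frac{\sigma^2}{2}.
\]
Thus $\sigma^2<2/\mu$, and Theorem \ref{thm:2} applies.
\end{proof}

\end{document}
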